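# A Short Proof and a Correction of the Graphical Condition for Infinitesimal Weak Rigidity in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Jing, Zhang, Lee and Wang that a planar framework with $n\ge3$ vertices is infinitesimally weakly rigid exactly when it is connected and has no flat vertex, i.e., no vertex of degree at least two whose edges are all collinear. The statement is false as printed: necessity fails on a 4-cycle, and sufficiency can fail if adjacent vertices coincide. For frameworks with no edge of length zero, we derive a corrected theorem from a single identity. The condition is sufficient for every graph. It is necessary whenever all flat vertices are cut vertices, in particular for trees. An exact linear criterion covers the remaining cases. Under the sufficient condition, a minimal set of $2n-3$ constraints is constructed directly.

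**Key words.** graph rigidity, weak rigidity, infinitesimal motion, rigid formation

**AMS subject classifications.** 52C25, 05C10

## 1. Introduction

A basic question in formation control is which local constraints determine the shape of a group of agents. For distance constraints the question belongs to graph rigidity theory [1], and in [7] the authors showed that infinitesimally rigid formations can be locally stabilized by a gradient law. Angle information allows sparser graphs. In [8], subtended angles were added to the distance constraints. In [6], the authors constrained inner products of adjacent edge vectors, called the resulting notion *weak rigidity*, and applied it to formation stabilization.

The central result of [6] is a graphical test for infinitesimal weak rigidity in the plane [6, Theorem 3.9], recalled below as Statement 2.2. Its sufficiency proof passes to a spanning tree and invokes a rank lemma in edge coordinates. It then selects constraints, finds a special leaf by a degree count and three cases, and proves linear independence by induction.

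The purpose of this paper is to replace that argument by a short one. The statement cannot be proved as printed, because it is false. We therefore prove a corrected form and justify each correction by a counter-example. We are not aware of another proof or of an earlier correction.

Our method is to record the angular velocity of each edge. This device is not new. It underlies the analysis of braced grids in [2]. The closest work is [4], on frameworks of triangles and parallelograms. In the proof of [4, Proposition 1.3], the authors observed that two non-parallel bars keep their inner product to first order exactly when their angular velocities agree, and in [4, Theorem 1.8] they built motions by summing along walks. Related arguments for pure angle constraints appear in [3, Lemma 2.6] and [5, Lemma 6]. What we add is the application to weak rigidity and the resulting correction. None of our proofs relies on a cited result.

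For planar frameworks with $n\ge 3$ vertices and no edge of length zero, we obtain the following. (i) The condition of [6] is sufficient, and it is necessary whenever every flat vertex is a cut vertex (Theorem 3.2 and Corollary 3.3). (ii) The same computation gives a necessary and sufficient condition for arbitrary graphs (Theorem 3.2(iii)). (iii) Under the condition of [6], a greedy procedure yields a minimal constraint set (Theorem 3.4). (iv) The necessity claim and the spanning tree reduction of [6] both fail in general, and no test using only the graph and the edge directions can be exact (Examples 1, 3 and 4). Example 2 shows why edges of length zero need to be restricted.

Section 2 recalls the definitions. Section 3 contains the proofs, Section 4 gives the counter-examples, and Section 5 concludes.

*Notations:* $\mathcal G=(\mathcal V,\mathcal E)$ is a simple undirected graph with $n$ vertices, and $\mathcal N_i$ is the neighbor set of $i$. A *cut vertex* is a vertex whose deletion increases the number of connected components. Vectors $x,y\in\mathbb R^2$ are *collinear* if $\det(x,y)=0$. We write $J$ for the counterclockwise rotation by $\pi/2$, so that
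$$(Jx)^Ty=\det(x,y)=-x^TJy .$$

## 2. Preliminaries

### 2.1. Weak rigidity

A planar framework $(\mathcal G,p)$ places each vertex $i$ at a point $p_i\in\mathbb R^2$. Put $e_{ij}=p_i-p_j$. Let $\mathcal T_{\mathcal G}$ be the set of triples $(i,j,k)$ with $j,k\in\mathcal N_i$, where $j=k$ is allowed and $(i,j,k)$ is identified with $(i,k,j)$. Such a triple is *centered* at $i$ and constrains $e_{ij}^Te_{ik}$.

An *infinitesimal motion* for a subset $\mathcal T^*_{\mathcal G}\subseteq\mathcal T_{\mathcal G}$ is a family of velocities $v_i\in\mathbb R^2$ satisfying
$$(v_i-v_j)^Te_{ik}+e_{ij}^T(v_i-v_k)=0,\qquad (i,j,k)\in\mathcal T^*_{\mathcal G}.\tag{1}$$
It is *trivial* if $v_i=c+\alpha Jp_i$ for all $i$, with fixed $c\in\mathbb R^2$ and $\alpha\in\mathbb R$. Velocities of this form always satisfy (1).

**Definition 2.1** ([6])**.** $(\mathcal G,p)$ is *infinitesimally weakly rigid* if, for some $\mathcal T^*_{\mathcal G}$, all infinitesimal motions are trivial.

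Adding triples can only remove motions, so the property may always be tested with $\mathcal T^*_{\mathcal G}=\mathcal T_{\mathcal G}$.

### 2.2. The original statement

Call a vertex $i$ *flat* if $|\mathcal N_i|\ge2$ and the vectors $e_{ij}$, $j\in\mathcal N_i$, are pairwise collinear.

**Statement 2.2** ([6, Theorem 3.9])**.** A planar framework with $n\ge3$ is infinitesimally weakly rigid if and only if $\mathcal G$ is connected and no vertex is flat.

We will work under the following assumption.

**Assumption 1.** $p_i\ne p_j$ for all $(i,j)\in\mathcal E$.

It is not stated in [6], but the proof there uses it when splitting $\mathcal N_i$ into two parts with no collinear pair across. Non-adjacent vertices may coincide, and no genericity is required.

## 3. Infinitesimal weak rigidity in the plane

### 3.1. The graphical condition

Call a function $\omega:\mathcal E\to\mathbb R$ *admissible* if, at each vertex that is not flat, it takes the same value on all incident edges.

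**Lemma 3.1.** *Let $\mathcal G$ be connected and let Assumption 1 hold. Then $v$ is an infinitesimal motion for $\mathcal T_{\mathcal G}$ if and only if*
$$v_i-v_j=\omega_{ij}Je_{ij},\qquad (i,j)\in\mathcal E,\tag{2}$$
*for an admissible $\omega$. The motion is trivial if and only if $\omega$ is constant.*

*Proof.* The equations (1) with $j=k$ say that $v_i-v_j\perp e_{ij}$. Equivalently, (2) holds for unique scalars $\omega_{ij}=\omega_{ji}$. Substituting (2), the other equations become
$$(\omega_{ij}-\omega_{ik})\det(e_{ij},e_{ik})=0.\tag{3}$$
This is no restriction if $i$ is flat or a leaf. At any other vertex there are two non-collinear edges, and each further edge, being nonzero, is non-collinear with at least one of them. There (3) says precisely that all incident edges carry the same value.

Finally, $\omega\equiv\alpha$ means that $v_i-\alpha Jp_i$ is the same at both ends of every edge. Since $\mathcal G$ is connected, this means that $v_i=c+\alpha Jp_i$ for a fixed $c$. ∎

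**Theorem 3.2.** *Let $(\mathcal G,p)$ be a planar framework with $n\ge3$ that satisfies Assumption 1.*

*(i) If $(\mathcal G,p)$ is infinitesimally weakly rigid, then $\mathcal G$ is connected and no cut vertex is flat.*

*(ii) If $\mathcal G$ is connected and no vertex is flat, then $(\mathcal G,p)$ is infinitesimally weakly rigid.*

*(iii) $(\mathcal G,p)$ is infinitesimally weakly rigid if and only if $\mathcal G$ is connected and the constants are the only admissible functions satisfying*
$$\sum_{(i,j)\in Z}\omega_{ij}e_{ij}=0\quad\text{for every oriented cycle }Z\text{ of }\mathcal G.\tag{4}$$

*Proof.* (i) (Necessity) Suppose that $i$ and $j$ lie in different components. Give the component of $i$ a common velocity that is not a multiple of $Je_{ij}$, and fix the other vertices. This is a nontrivial motion. Hence $\mathcal G$ is connected.

Suppose that $i$ is a flat cut vertex, and let $C$ be a component of $\mathcal G-i$. Put $v_l=J(p_l-p_i)$ for $l\in C$ and $v_l=0$ otherwise. Then (2) holds with $\omega=1$ on the edges meeting $C$ and $\omega=0$ on the others. Both values occur, and they meet only at $i$. So $\omega$ is admissible and nonconstant, and $v$ is a nontrivial motion.

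(ii) (Sufficiency) An admissible function agrees on any two adjacent edges, so it is constant by connectedness. By Lemma 3.1, every motion is trivial.

(iii) By (i) we may assume that $\mathcal G$ is connected. The differences prescribed in (2) come from some $v$ exactly when they sum to zero around each cycle, which is (4). Now apply Lemma 3.1. ∎

Parts (i) and (ii) immediately give the following.

**Corollary 3.3.** *Under Assumption 1, Statement 2.2 holds for every framework whose flat vertices are all cut vertices. In particular, it holds when $\mathcal G$ is a tree, and when no three of the points lie on a line.*

**Remark 1.** Assumption 1 can be dropped in (i) and weakened in (ii).

In (i), the proof of connectedness did not use it. Let all edge vectors at a cut vertex $i$ be multiples of some $u\neq0$. If a component of $\mathcal G-i$ lies entirely at $p_i$, give it the velocity $Ju$ and fix the rest. Otherwise use the rotation in the proof above. In both cases $v_i-v_j\perp u$ for $j\in\mathcal N_i$, so (1) holds for triples centered at $i$. On any other triple, either $v$ agrees with a trivial motion or both edge vectors vanish. The first motion is nontrivial because coincident points receive different velocities. The second is nontrivial because it is nonzero and vanishes at two distinct points.

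In (ii), it suffices that the edges of nonzero length, with their endpoints, form a connected graph $\mathcal G'$. Indeed, $\mathcal G'$ has no flat vertex, so every motion for $\mathcal T_{\mathcal G}$ is trivial on $\mathcal G'$. A vertex $l$ outside $\mathcal G'$ is a leaf located at its neighbor $i$. Choosing non-collinear $e_{ij},e_{ik}$, the triples $(i,l,j)$ and $(i,l,k)$ give $v_l=v_i$.

### 3.2. Construction of a minimal constraint set

The trivial motions form a space of dimension at most three, so any $\mathcal T^*_{\mathcal G}$ as in Definition 2.1 has at least $2n-3$ elements. The argument in [6] is also meant to produce a set of this size. We obtain one by adding vertices one at a time, in the manner of Henneberg constructions [9]. The procedure modifies [6, Algorithm 1]: the reference edge $(i,k)$ is no longer required to belong to a tree.

**Algorithm 1.**

1. Choose an edge $(a,b)$. Set $S=\{a,b\}$ and $\mathcal T^\dagger_{\mathcal G}=\{(a,b,b)\}$.
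2. While $S\ne\mathcal V$, choose $i\in S$, $k\in\mathcal N_i\cap S$ and $j\in\mathcal N_i\setminus S$ with $e_{ij},e_{ik}$ non-collinear. Add $j$ to $S$, and add $(i,j,j)$ and $(i,j,k)$ to $\mathcal T^\dagger_{\mathcal G}$.

**Theorem 3.4.** *Let $(\mathcal G,p)$ be a connected planar framework with $n\ge3$ that satisfies Assumption 1 and has no flat vertex. Then Algorithm 1 returns $2n-3$ triples, and all infinitesimal motions for them are trivial.*

*Proof.* If $S\neq\mathcal V$, some $i\in S$ has a neighbor outside $S$. By construction it also has one inside $S$. If every outside edge at $i$ were collinear with every inside edge, then $i$ would be flat, since these vectors are nonzero. So Step 2 is always possible, and it leads to $1+2(n-2)$ triples.

Let $v$ be a motion for these triples. The first triple gives $v_a-v_b=\alpha Je_{ab}$ for some $\alpha$, so after subtracting a trivial motion we have $v_a=v_b=0$. If $v$ vanishes on $S$, the next two triples give $v_j^Te_{ij}=v_j^Te_{ik}=0$, whence $v_j=0$. Thus $v=0$. ∎

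This argument does not use Lemma 3.1, so it is also an independent proof of Theorem 3.2(ii).

## 4. Counter-examples

The first two examples show that Statement 2.2 needs both of our corrections.

**Example 1** (necessity fails)**.** Take the cycle $1,2,3,4$ with
$$p_1=(0,0),\quad p_2=(1,0),\quad p_3=(2,0),\quad p_4=(1,1).$$
Vertex $2$ is flat. By the triple $(1,4,4)$, any motion can be normalized so that $v_1=v_4=0$. Then $(1,2,2)$ and $(1,2,4)$ force $v_2=0$, while $(4,3,3)$ and $(4,3,1)$ force $v_3=0$. So the framework is infinitesimally weakly rigid.

In fact, Statement 2.2 contradicts itself here. It declares the spanning path $2,1,4,3$ infinitesimally weakly rigid, and denies this once the edge $(2,3)$ is added. The necessity proof in [6] moves the flat vertex alone, perpendicularly to its edges. That motion can violate triples centered at neighboring vertices, here $(1,2,4)$.

**Example 2** (sufficiency fails without Assumption 1)**.** Take the tree with edges $(1,2)$, $(1,3)$, $(1,4)$, $(2,5)$, $(2,6)$ and
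$$p_1=p_2=(0,0),\quad p_3=-p_5=(1,0),\quad p_4=-p_6=(0,1).$$
No vertex is flat. Put $v_5=Jp_5$, $v_6=Jp_6$, and $v_l=0$ otherwise. Every triple lies in $\{1,2,3,4\}$, where $v$ vanishes, or in $\{1,2,5,6\}$, where $v$ is a rotation. So $v$ is a motion. It is nontrivial, since it is nonzero and vanishes at two distinct points.

The next example shows that sufficiency cannot be reduced to trees, as is done in [6].

**Example 3** (no suitable spanning tree)**.** Take the triangle with $p_1=(0,0)$, $p_2=(1,0)$, $p_3=(0,1)$. Add pendant edges $(1,4)$, $(2,5)$, $(3,6)$ with
$$p_4=(-1,0),\quad p_5=(2,-1),\quad p_6=(0,2).$$
No vertex is flat, so Theorem 3.2(ii) applies. A spanning tree omits $(1,3)$, $(1,2)$ or $(2,3)$, which makes vertex $1$, $2$ or $3$ flat, respectively. By Theorem 3.2(i), no spanning tree is infinitesimally weakly rigid. Algorithm 1 above still succeeds: start from $(1,2)$ and take $(i,j,k)=(1,3,2),(1,4,3),(2,5,1),(3,6,2)$.

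One may ask whether a more careful collinearity test could replace (4). The last example rules this out.

**Example 4** (edge directions do not decide)**.** Join two vertices $a,b$ by three paths $a,x_t,y_t,z_t,b$, $t=1,2,3$, with
$$p_a=(0,0),\quad p_{x_t}=(1,t),\quad p_{y_t}=(2,2t),\quad p_{z_t}=(3,t),\quad p_b=(4,0).$$
The flat vertices are the $x_t$ and the $z_t$. After subtracting a constant, an admissible function has the value $0$ on the edges at $a$, a value $\beta$ on those at $b$, and a value $\gamma_t$ on those at $y_t$. Condition (4) says that
$$w_t=\gamma_t(p_{z_t}-p_{x_t})+\beta(p_b-p_{z_t})$$
is independent of $t$. Here $w_t=(2\gamma_t+\beta,\,-t\beta)$, so $\beta=0$, $\gamma_1=\gamma_2=\gamma_3=1$ is a nonconstant solution. The framework is not infinitesimally weakly rigid.

Now slide $z_3$ along its segment to $(7/2,3/2)$. No edge changes direction. The equation $w_1=w_2$ gives $\beta=0$ and $\gamma_1=\gamma_2$. Then $w_1=w_3$ reads $(2\gamma_1,0)=\gamma_3(5/2,-3/2)$, so all values vanish. By Theorem 3.2(iii), the new framework is infinitesimally weakly rigid.

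## 5. Conclusion

For planar frameworks with no edge of length zero, the weak rigidity equations reduce to identity (3): adjacent non-collinear edges turn at the same rate. This gives the sufficiency of the condition in [6], its necessity at cut vertices, and an exact criterion for all graphs. Unrestricted necessity is false, and no condition on the graph and the edge directions alone is both necessary and sufficient. The original test remains a valid way to certify a target formation, provided adjacent agents have distinct target positions.
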